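# Short Proofs for Linear Signaling in a Multistage Witsenhausen Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the results of Zhu and Başar on a scalar Gaussian multistage Witsenhausen problem in which every controller but the last is restricted to be linear. We keep the last controller's gain as a variable, so that each cost-to-go is affine in the incoming variance. This one observation yields the exact value of the class, its scalar dynamic program, the concavity of the value functions and the shrinkage form of the gains, with no differentiability hypothesis. When intermediate states are not penalized, one triangle inequality shows that the linear value is asymptotic to the signaling-idle cost as the initial variance $P_0$ grows, with the horizon and other parameters fixed. We also show that the difference is asymptotic to an explicit constant times $P_0^{-3}$. Finally, we reprove the existence of unrestricted optimal policies and the two-stage closed form on the matching locus, and we explain a numerical tie at three stages by a symmetry valid under two matching conditions.

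## I. Introduction

Witsenhausen's counterexample [1] shows that linear policies can be suboptimal in a linear-quadratic-Gaussian team when one controller's action shapes what another observes. For two stages, the parameters at which linear policies are optimal have recently been characterized by Lu and Li [2].

Zhu and Başar [3] extended the problem to a chain of $N$ controllers and studied the class in which the first $N-1$ are linear. Their main result expresses the value of this class, for every $N$, as a dynamic program in one variance [3, Thm. III.5]. They also show that, without intermediate state costs, linear signaling gains nothing in the limit of large initial variance [3, Thm. III.7]. We prove both in full as Theorems III.3 and III.4.

The only earlier proofs we know for general $N$ are those of [3]. There the dynamic program and its structure are obtained from a coercivity estimate, a second compactness argument with Berge's theorem, an induction for monotonicity and concavity, and a reflection argument and a differentiation for the gains. We replace these steps by one formula, which exhibits each value function as a minimum of straight lines indexed by a cube. The asymptotic theorem is proved in [3] by propagating $\varepsilon$-dependent variance bounds backward through the stages. We bound the total displacement of the state at once, with no recursion.

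The tools are classical. Writing a Riccati map as a minimum over gains of affine maps is familiar from Kalman filtering; see, e.g., [4]. Representing value functions as envelopes of linear functions is familiar from Smallwood and Sondik [5]. For $N=2$, the tradeoff between effort and linear estimation error behind Theorem III.4 is Witsenhausen's; see [6, Lem. 1]. Triangle inequalities have been used for two-stage lower bounds by Grover, Park and Sahai [7]. Our contribution is to shorten the multistage proofs with these tools, and to add the exact rate, the automatic differentiability and the three-stage symmetry. No result of [3] is used in any proof.

Section II states the model and proves existence. Section III, which does not depend on that proof, treats the linear class and then specializes to two and three stages. Section IV concludes.

## II. The Multistage Model and Existence of Optimal Policies

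The model is that of [3].

**Assumption II.1.** The horizon is $N\ge2$. The variables $X_0\sim\mathcal N(0,P_0)$ and $V_i\sim\mathcal N(0,R_i)$, $1\le i<N$, are independent and have positive variances. The weights satisfy $k_i>0$ and $c_i\ge0$ for $i<N$, and $c_N>0$.

To treat all stages alike, we put $V_0:=0$, $R_0:=0$ and $k_N:=0$. We abbreviate $R:=R_{N-1}$ and $\|Z\|:=(\mathbb E Z^2)^{1/2}$.

**Definition II.2.** A tuple $\gamma=(\gamma_1,\dots,\gamma_N)$ of Borel functions generates
$$
Y_i=X_{i-1}+V_{i-1},\qquad U_i=\gamma_i(Y_i),\qquad X_i=X_{i-1}+U_i .
$$
It belongs to $\Gamma$ if every $U_i$ is square integrable. Its cost and the optimal cost are
$$
J(\gamma)=\sum_{i=1}^N\mathbb E\bigl[k_i^2U_i^2+c_iX_i^2\bigr],\qquad J^*=\inf_{\gamma\in\Gamma}J(\gamma).
$$

The following is [3, Thm. II.4], which is derived there from a static reduction and the general theory of [8], [9]. We follow the strategy of [8]: take a weak limit, check conditional independence, and remove the randomization. For Gaussian noise the check can be done directly.

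**Theorem II.3 (Existence).** *Under Assumption II.1, some $\gamma\in\Gamma$ has $J(\gamma)=J^*$.*

*Proof.* Let $\mu_n$ be the laws of $(Y_1,U_1,\dots,Y_N,U_N)$ along a minimizing sequence. The cost bounds the second moments of $U_1,\dots,U_{N-1}$ and $X_N$, and hence of all coordinates. So a subsequence converges weakly to some $\mu$. The cost integrand is continuous and nonnegative, so its $\mu$-expectation is at most $J^*$. Write $\mathbb E_n$ and $\mathbb E$ for expectation under $\mu_n$ and $\mu$.

Fix $i\ge2$, let $H=(Y_1,U_1,\dots,Y_{i-1},U_{i-1})$, and let $\varphi$ be the density of $V_{i-1}$. Under each $\mu_n$, and therefore under $\mu$, the variable $Y_i-X_{i-1}$ has density $\varphi$ and is independent of $H$. For bounded continuous $f$, Bayes' rule gives
$$
h_n(y):=\mathbb E_n[f(H)\mid Y_i=y]=\frac{\mathbb E_n[f(H)\varphi(y-X_{i-1})]}{\mathbb E_n[\varphi(y-X_{i-1})]}.
$$
The same formula under $\mu$ defines a bounded continuous $h$, and $h_n\to h$ pointwise and boundedly. The denominators are the densities of $Y_i$, and they converge in $L^1$ by Scheffé's lemma. Thus $\mathbb E_n|h_n(Y_i)-h(Y_i)|\to0$. Since $U_i$ is a function of $Y_i$ under $\mu_n$, every bounded continuous $\psi$ satisfies
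$$
\mathbb E[f(H)\psi(Y_i,U_i)]=\lim_n\mathbb E_n[h_n(Y_i)\psi(Y_i,U_i)]=\mathbb E[h(Y_i)\psi(Y_i,U_i)].
$$
So under $\mu$, the variables $U_i$ and $H$ are conditionally independent given $Y_i$.

Consequently $\mu$ is generated by randomized policies $U_i=\eta_i(Y_i,\xi_i)$. Here $\eta_i(y,\cdot)$ is the conditional quantile function of $U_i$ given $Y_i=y$, and the $\xi_i$ are fresh independent uniform variables. By Fubini's theorem, some fixed value of $(\xi_1,\dots,\xi_N)$ gives cost at most $J^*$. The resulting deterministic tuple has finite cost, so it lies in $\Gamma$. ∎

## III. Linear Signaling Policies

**Definition III.1.** The class $\Gamma_L$ consists of the $\gamma\in\Gamma$ with $U_i=-a_iY_i$ for $i<N$, where $a_i\in\mathbb R$ and $\gamma_N$ is unrestricted. Put $J_L^*:=\inf_{\gamma\in\Gamma_L}J(\gamma)$.

For $P\ge0$, define the next variance, the stage cost and the terminal estimation cost by
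$$
\begin{aligned}
Q_i(a,P)&:=(1-a)^2P+a^2R_{i-1},\\
\ell_i(a,P)&:=k_i^2a^2(P+R_{i-1})+c_iQ_i(a,P),\\
D(P)&:=c_N\frac{PR}{P+R}=\min_{a\in\mathbb R}\ell_N(a,P).
\end{aligned}
$$
The last minimum is attained at $a=P/(P+R)$. We begin with the standard Gaussian computation, which is also the starting point of [3].

**Lemma III.2.** *For fixed $a_1,\dots,a_{N-1}$, the variances $P_i:=\mathbb EX_i^2$, $i<N$, satisfy $P_i=Q_i(a_i,P_{i-1})$. The least cost over $\gamma_N$ is attained by a linear policy and equals*
$$
J_L(a):=\sum_{i<N}\ell_i(a_i,P_{i-1})+D(P_{N-1}).\tag{1}
$$

*Proof.* For $i<N$ we have $X_i=(1-a_i)X_{i-1}-a_iV_{i-1}$, with $V_{i-1}$ independent of $X_{i-1}$. This gives the variances and the stage costs, and shows that these states are centered Gaussian. For $\kappa=P_{N-1}/(P_{N-1}+R)$, the variables $X_{N-1}-\kappa Y_N$ and $Y_N$ are jointly Gaussian and uncorrelated, hence independent. Therefore $c_N\mathbb EX_N^2=D(P_{N-1})+c_N\|U_N+\kappa Y_N\|^2$. ∎

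### A. The dynamic program in the variance

Put $F_N:=D$ and, for $i=N-1,\dots,1$,
$$
F_i(P):=\min_{a\in\mathbb R}\bigl\{\ell_i(a,P)+F_{i+1}(Q_i(a,P))\bigr\}.\tag{2}
$$
The next theorem contains Theorem III.5 of [3], together with Proposition III.3, Lemma III.4 and Proposition III.6 there.

**Theorem III.3 (Exact value and dynamic program).** *Under Assumption II.1 the following hold.*

*(a) The minima in (2) are attained, and*
$$
J_L^*=\min_{a\in\mathbb R^{N-1}}J_L(a)=\min_{a_1\in\mathbb R}\bigl\{k_1^2a_1^2P_0+c_1P_1+F_2(P_1)\bigr\},\qquad P_1=(1-a_1)^2P_0 .
$$

*(b) Each $F_i$ is concave, nondecreasing and Lipschitz on $[0,\infty)$, with $F_i(0)=0$.*

*(c) Let $i<N$ and $P>0$, and let $a$ be any minimizer in (2). Then $F_{i+1}$ is differentiable at $Q:=Q_i(a,P)$ and, with $\Lambda:=c_i+F_{i+1}'(Q)\ge0$,*
$$
a=\frac{\Lambda}{k_i^2+\Lambda}\cdot\frac{P}{P+R_{i-1}} .\tag{3}
$$
*In particular, $0\le a<P/(P+R_{i-1})\le1$. For $P=0$ and $2\le i<N$, the only minimizer is $a=0$.*

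*Proof.* Fix all the gains $a_i,\dots,a_N$, *including the last*. Their total cost from incoming variance $P$ is given by $L_{N+1}=0$ and
$$
L_i(P)=\ell_i(a_i,P)+L_{i+1}(Q_i(a_i,P)).\tag{4}
$$
Both $\ell_i$ and $Q_i$ are affine in $P$, with coefficients that are nonnegative combinations of $a_i^2$ and $(1-a_i)^2$. Hence
$$
L_i(P)=\alpha_iP+\beta_i,
$$
where $\alpha_i$ and $\beta_i$ are polynomials with nonnegative coefficients in the numbers $a_j^2$ and $(1-a_j)^2$, $j\ge i$. Moving $a_j$ to the nearest point of $[0,1]$ increases neither of these numbers. So $L_i(P)$ attains its infimum over all real gains on the cube $[0,1]^{N-i+1}$.

For $i=N$ this minimum is $D(P)$. Minimizing (4) first over $a_{i+1},\dots,a_N$ and then over $a_i$ shows that these minima obey (2), with attainment. Thus
$$
F_i(P)=\min_{(a_i,\dots,a_N)\in[0,1]^{N-i+1}}(\alpha_iP+\beta_i).\tag{5}
$$

*(a)* Minimizing $L_1(P_0)$ over $a_N$ alone gives (1). So Lemma III.2 yields $J_L^*=\min J_L=F_1(P_0)$, and the stated formula is (2) at $i=1$.

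*(b)* The lines in (5) have bounded nonnegative slopes and nonnegative intercepts, and zero gains give intercept $0$. Their minimum therefore has all four properties.

*(c)* Take any line of slope $s\ge0$ that lies above $F_{i+1}$ and touches it at $Q$; by (5) there is one. Replacing $F_{i+1}$ by this line in (2) leaves the objective unchanged at $a$ and lowers it nowhere. So $a$ also minimizes the resulting quadratic,
$$
b\mapsto(k_i^2+\Lambda)(P+R_{i-1})b^2-2\Lambda Pb+\text{const},\qquad \Lambda=c_i+s .
$$
This gives (3) with this $\Lambda$, and it gives $a=0$ when $P=0$ and $i\ge2$. If $P>0$, then $a<1$, so $Q>0$. Both one-sided derivatives of $F_{i+1}$ at $Q$ are then possible choices of $s$, by (b). They coincide, because the right side of (3) is strictly increasing in $\Lambda$. ∎

Setting $a_1=\dots=a_{N-1}=0$ in (1) gives the *signaling-idle* cost $J_{\rm ol}$. When $c_1=\dots=c_{N-1}=0$, it equals $D(P_0)$. The next theorem contains [3, Thm. III.7], and its proof needs only Lemma III.2.

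**Theorem III.4 (Large initial variance).** *Let Assumption II.1 hold with $c_1=\dots=c_{N-1}=0$. Put $K:=\sum_{i<N}k_i^{-2}$ and $B:=\sqrt{c_NRK}$. For $P_0\ge B^2$,*
$$
D\bigl((\sqrt{P_0}-B)^2\bigr)\le J_L^*\le D(P_0)=J_{\rm ol}.\tag{6}
$$
*Hence $J_L^*\to c_NR$ and $J_L^*/J_{\rm ol}\to1$ as $P_0\to\infty$ with the other parameters fixed.*

*Proof.* Zero gains give $J_L^*\le D(P_0)<c_NR$, so only gains with $J_L(a)\le c_NR$ matter. For these, the triangle and Cauchy–Schwarz inequalities give
$$
\sqrt{P_0}-\sqrt{P_{N-1}}\le\sum_{i<N}\|U_i\|\le\Bigl(K\sum_{i<N}k_i^2\|U_i\|^2\Bigr)^{1/2}\le B.\tag{7}
$$
Since $J_L(a)\ge D(P_{N-1})$ and $D$ is increasing, (6) follows. Both ends of (6) tend to $c_NR$. ∎

The proof of (6) discards the effort cost in its last step. Keeping it gives the exact rate.

**Proposition III.5 (Rate).** *Under the hypotheses of Theorem III.4, as $P_0\to\infty$ with the other parameters fixed,*
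$$
J_{\rm ol}-J_L^*\sim c_N^2R^4K\,P_0^{-3}.
$$

*Proof.* Let $\sigma:=\sqrt{P_0}>B$ and $m:=c_NR^2/(\sigma-B)^3$. For $s\ge\sigma-B$,
$$
\frac{d}{ds}D(s^2)=\frac{2c_NR^2s}{(s^2+R)^2}\le2m .
$$
For gains with $J_L(a)\le c_NR$, put $u:=\sum_{i<N}\|U_i\|\le B$. By (7),
$$
J_L(a)\ge\frac{u^2}{K}+D\bigl((\sigma-u)^2\bigr)\ge J_{\rm ol}+\frac{u^2}{K}-2mu\ge J_{\rm ol}-Km^2,
$$
and $Km^2\sim c_N^2R^4KP_0^{-3}$.

Conversely, take $a_i=c_NR^2/(k_i^2P_0^2)$. Then every $P_i\sim P_0$, so the total effort cost is asymptotic to $c_N^2R^4KP_0^{-3}$. Summing $P_{i-1}-P_i=2a_iP_{i-1}-a_i^2(P_{i-1}+R_{i-1})$ gives $P_0-P_{N-1}\sim2c_NR^2K/P_0$. Hence
$$
D(P_0)-D(P_{N-1})=\frac{c_NR^2(P_0-P_{N-1})}{(P_0+R)(P_{N-1}+R)}\sim2c_N^2R^4KP_0^{-3}.
$$
Subtracting the effort cost gives the matching bound. ∎

### B. The two-stage case

The following is [3, Thm. III.8]; the occurrence of two optimal gains goes back to [1, §4]. Completing a square replaces the factorization of a quintic used in [3].

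**Theorem III.6 (Matching locus).** *Let $N=2$, $c_1=0$, $c_2=1$, $k:=k_1$ and $k^2P_0=R$. If $k<\frac12$, then $J_L$ has exactly three stationary points: the global minimizers $\frac12(1\pm\sqrt{1-4k^2})$, both of value $R(1-k^2)$, and a local maximum strictly between them. If $k\ge\frac12$, it has one stationary point, which is the global minimizer.*

*Proof.* With $t=1-a$,
$$
\frac{J_L}{R}=(1-t)^2+\frac{t^2}{t^2+k^2}=1-k^2+q(t)^2,\qquad q(t):=\frac{t^2-t+k^2}{\sqrt{t^2+k^2}} .
$$
The derivative $q'(t)=(t^3+k^2t-k^2)/(t^2+k^2)^{3/2}$ has a strictly increasing cubic numerator. So $q$ has exactly one stationary point $t_0$, which is its global minimizer. The stationary points of $J_L$ thus correspond to $t_0$ and the zeros of $q$.

If $k<\frac12$, the zeros are $\frac12(1\pm\sqrt{1-4k^2})$, and $t\mapsto1-t$ exchanges them. Between them $q<0$, so $t_0$ lies there and is a local maximum of $q^2$. If $k\ge\frac12$, then $q\ge0$, so $t_0$ minimizes $q^2$ and is the only possible zero of $q$. ∎

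### C. The three-stage case

In [3, Obs. III.10], two numerically computed local minima are found to have equal cost. Keeping the terminal gain as a variable reveals the reason. Write $(a,b)$ for the signaling gains and $\kappa(a,b):=P_2/(P_2+R_2)$ for the optimal terminal gain.

**Proposition III.7 (Symmetry).** *Let $N=3$, $c_1=c_2=0$, $c_3=1$, $k_1^2P_0=R_2$ and $k_2^2P_0=R_1$. If $(a,b)$ is a local minimizer of $J_L$, then so is $(\kappa(a,b),b)$, and the two costs are equal.*

*Proof.* With terminal gain $e$, expanding (4) gives
$$
L_1(P_0)=R_2(a^2+e^2)+R_1b^2\bigl[k_2^2+(1-a)^2+(1-e)^2\bigr]+P_0(1-a)^2(1-b)^2(1-e)^2,
$$
which is symmetric in $a$ and $e$. It is strictly convex in $e$, with continuous minimizer $\kappa(a,b)$ and minimum $J_L(a,b)$. So its local minimizers are exactly the points $(a,b,\kappa(a,b))$ with $(a,b)$ a local minimizer of $J_L$. Now exchange $a$ and $e$. ∎

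The hypotheses hold at all three instances where [3] reports the tie, namely $R_1=R_2=1$ and $k_1=k_2=k$ with $(k,P_0)=(0.2,25)$, $(0.25,16)$ and $(0.1,100)$. At the first, the symmetry exchanges the reported minima near $(0.9533,0.0495)$ and $(0.0491,0.0495)$. We do not certify the numerical count of local minima.

## IV. Conclusions

With all gains fixed, the cost-to-go is affine in the variance. The exact linear value, its dynamic program, concavity and the gain formula all follow from this. Without intermediate state costs, a bounded effort changes the standard deviation of the state by a bounded amount. This explains why the advantage of linear signaling over idleness vanishes at large initial variance, and the same estimate gives its exact order $P_0^{-3}$. Apart from existence, these results concern the linear class only, and they provide no lower bound on the unrestricted value $J^*$.
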